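# The Capacity of Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information privacy model of Wu, Xia and He, an output may leak at most $\epsilon$ bits about each individual to any adversary whose prior on the dataset has Shannon entropy at least $b$. We ask how much information such an output can carry about the whole dataset. We measure leakage by mutual information and consider $n$ labelled records from a fixed alphabet of size $q$, with $0<\epsilon<\log q$.

For an i.i.d. source of full support, and $b$ a fixed fraction (below one) of the maximal entropy, the limiting rate is the value of a convex program that does not involve $n$. A linear hash of secret random length attains it. The entropy assumption raises this rate if and only if $b$ exceeds half of the entropy of the source.

The same argument gives a counterpart of Shannon's key bound. If $b$ is $d$ bits below the maximal entropy, where $d\to\infty$ and $d=o(n)$, the least key entropy of a cipher with this privacy guarantee is $(\kappa_q(\epsilon)+o(1))d$. As $\epsilon\to0$,
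$$\kappa_q(\epsilon)=\frac1{2\epsilon}\Big(\log\frac{(q-1)\log(1/\epsilon)}{\epsilon}+o(1)\Big).$$
In contrast, the assumption does not lower the limiting per-record distortion of a published dataset when the source entropy exceeds $b$ by a margin tending to infinity.

## 1 Introduction

Differential privacy [4] limits the effect that one record has on an output. When records are dependent, an output can still reveal a person's record through the records of other people, and protection against all priors leaves little utility [5]. Wu, Xia and He [1] respond by adapting Shannon's model of a cipher [3]. They describe an adversary's knowledge by a random dataset $X=(X_1,\dots,X_n)$, require the output $Y$ to contain little information about each $X_i$, and restrict the adversary as follows.

**Assumption 1 ([1]).** *The knowledge $X$ of every adversary satisfies $H(X)\ge b$.*

An argument given for this model is that a bound on each $I(X_i;Y)$ leaves room for a large $I(X;Y)$, which serves as a measure of utility [1, Sections 3.2 and 3.3]. How much room is not determined there. The tradeoffs in [1] concern parameterized substitutes for Assumption 1, and the later work [2] optimizes distortion numerically. We ask the question directly.

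*How many bits of a dataset can be released under Assumption 1, if at most $\epsilon$ bits may leak about each individual?*

We call this amount the capacity of information privacy. A simple baseline needs no assumption. If a record has $q$ possible values, publish the whole dataset with probability $\epsilon/\log q$, and otherwise publish nothing. The question is whether Assumption 1 allows a better mechanism, and by how much.

The difficulty is that Shannon entropy is an average. An adversary who satisfies Assumption 1 may know the dataset almost exactly on an event of small probability, and this event may be determined by one person's record. The adversary can therefore spread its knowledge over many scales, and the mechanism must protect against all of them together. We show that this contest reduces to a problem about an erasure channel on a single record. Two consequences are as follows.

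**Corollary 1 (of Theorems 3, 4 and 6).** *Consider $n$ labelled records from a fixed alphabet of size $q$. Fix $0<\epsilon<\log q$, and require $I(X_i;Y)\le\epsilon$ for all $i$ and all $X$ satisfying Assumption 1.*

1. *Let the true records be i.i.d. with a fixed law $P$ of full support, and let $b=\beta n\log q$ with $0\le\beta<1$ fixed. The limiting capacity per record is strictly larger than that of the baseline if and only if $b>nH(P)/2$.*
2. *Let the true dataset be uniform, and let $b=n\log q-d$ with $d\to\infty$ and $d=o(n)$. The capacity is $n\log q-(\kappa_q(\epsilon)+o(1))d$, where $\kappa_q(\epsilon)\sim\log(1/\epsilon)/(2\epsilon)$ as $\epsilon\to0$.*

In support of Assumption 1, [1] suggests informally that background knowledge seldom covers more than half of a large dataset. By the first claim, one half is exactly the point at which the assumption starts to increase the rate.

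### 1.1 Contribution and Outline

1. We prove a coding theorem for Assumption 1 itself, in the two regimes of Corollary 1 (Theorem 3). The mechanism has a privacy guarantee for every $n$, and the asymptotic converse covers all mechanisms. In the second regime, the theorem also gives the least key entropy of a cipher (Corollary 2).
2. We evaluate the answer in three ways. We find the threshold in $b$ for every $q$, a closed form as $q\to\infty$, and an expansion of $\kappa_q(\epsilon)$ with error $o(1/\epsilon)$ (Theorems 4–6).
3. We find the limiting optimal per-record distortion for publishing a dataset when $nH(P)-b\to\infty$. In that problem the baseline is optimal (Theorem 7).

Section 2 fixes the notation and Section 3 defines the capacity. Section 4 proves the coding theorem, which Section 5 evaluates. Section 6 treats distortion. Sections 7 and 8 contain further related work and the conclusion.

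## 2 Preliminaries

Logarithms are to base 2, $h$ is the binary entropy function, and $z_+=\max\{z,0\}$. We use standard information inequalities from [6]. Table 1 lists the main symbols.

### 2.1 The Setting

Fix $q\ge2$. A dataset is an element of $\mathcal Z=[q]^n$, and $N=n\log q$. Records are thus labelled by their owners, as in [2]. In the multiset model of [1], this corresponds to individuals having disjoint sets of nonempty records.

A mechanism $\mathcal M$ is a channel from $\mathcal Z$ to a finite set. For $0\le b\le N$, let $\Delta_b$ be the set of random datasets $X$ with $H(X)\ge b$, and put $d=N-b$. The leakage of $\mathcal M$ is
$$\mathcal L_b(\mathcal M)=\max_{X\in\Delta_b}\ \max_{i\in[n]}I(X_i;Y),\qquad Y=\mathcal M(X).$$
The condition $\mathcal L_b(\mathcal M)\le\epsilon$ is the *$\epsilon$-mutual information privacy* of [1] with respect to $\Delta_b$. Throughout, $0<\epsilon<\log q$ and $\theta=\epsilon/\log q$.

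As in [1], utility is measured under the true law $F_o$ of the dataset, which may differ from an adversary's knowledge. We take $F_o=P^n$, where $P$ is fixed and $P_{\min}=\min_aP(a)>0$. Write $X^o\sim F_o$, $Y^o=\mathcal M(X^o)$, and
$$H_o=nH(P),\qquad r=H_o/N,\qquad \sigma_n=\mathbb E\,\big|\log(1/F_o(X^o))-H_o\big|.$$
We let $n\to\infty$ in one of two regimes.

* **(R1)** $b=\beta N$ for a fixed $\beta\in[0,1)$. We write $\delta=1-\beta$.
* **(R2)** $P$ is uniform, $d\to\infty$ and $d=o(n)$.

Let $\Lambda=\lim N/d$, which is $1/\delta$ in (R1) and $\infty$ in (R2). We have $\sigma_n=O(\sqrt n)$ in (R1) and $\sigma_n=0$ in (R2). In both regimes, therefore,
$$d\to\infty,\qquad\sigma_n=o(d).\tag{1}$$

### 2.2 Erasure Channels

Let $A$ have law $p$ on $[q]$, and let $\rho\in[0,1]^q$. Given $A=a$, let $O=a$ with probability $\rho_a$ and $O=*$ otherwise. Set
$$J(p,\rho)=I(A;O),\qquad\bar\rho=\sum_ap_a\rho_a.$$

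**Lemma 1.** *The function $J$ is continuous, convex in $\rho$, and nondecreasing in each $\rho_a$. If $B$ is the indicator of $O\ne*$, then*
$$J(p,\rho)\le I(A;B)+\bar\rho\log q\le\bar\rho\log(eq/\bar\rho).\tag{2}$$
*If every $\rho_a$ equals $\alpha$, then $J(p,\rho)=\alpha H(p)$.*

*Proof.* Mutual information is continuous, and it is convex in the channel. A smaller $\rho_a$ is obtained by erasing the output further, which gives monotonicity. The chain rule gives $J=I(A;B)+\bar\rho H(A\mid B=1)$. The remaining claims follow from this identity and $I(A;B)\le h(\bar\rho)\le\bar\rho\log(e/\bar\rho)$. □

### 2.3 Other Materials

The first part of the next lemma is a standard form of privacy amplification [11].

**Lemma 2.** *Let $X$ have law $\mu$ on $\mathcal Z$, and put $\Psi(v)=\mathbb E[-\log(\mu(X)+2^{-v})]$.*

1. *Let $g:\mathcal Z\to\{0,1\}^m$ be a random map, independent of $X$, with $\Pr[g(x)=g(x')]\le2^{-m}$ for $x\ne x'$. Then $H(g(X)\mid g)\ge\Psi(m)$.*
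2. *Let $\hat\mu$ be the empirical law of $M$ independent samples from $\mu$. Then $\mathbb EH(\hat\mu)\ge\Psi(\log M)$.*

*Moreover,*
$$\Psi(v)\ge\min\{v,H_o\}-\mathbb E\,\big|\log(1/\mu(X))-H_o\big|-1.\tag{3}$$

*Proof.* We have $H(g(X)\mid g)=\mathbb E[-\log\mu(g^{-1}(g(X)))]$. Given $X=x$, the argument of the logarithm has mean at most $\mu(x)+2^{-m}$. Likewise, if $c$ is the first sample, then $\mathbb EH(\hat\mu)=\mathbb E[-\log\hat\mu(c)]$ and $\mathbb E[\hat\mu(c)\mid c]\le\mu(c)+1/M$. Jensen's inequality gives both claims. For (3), bound $\mu(X)+2^{-v}$ by twice its larger term. □

**Lemma 3.** *For any $k$ events $E_1,\dots,E_k$ determined by $(X^o,Y^o)$, there is an $i\in[n]$ such that*
$$\big|\Pr[E_j\mid X_i^o=a]-\Pr[E_j]\big|\le\sqrt{k/(nP_{\min})}\qquad\text{for all }a,j.$$

*Proof.* Let $V$ be the vector of the $k$ indicators. The true records are independent, so $\sum_iI(X_i^o;V)\le I(X^o;V)\le k$. Choose $i$ with $I(X_i^o;V)\le k/n$. For each $a$, the law of $V$ given $X_i^o=a$ then has relative entropy at most $k/(nP_{\min})$ from the law of $V$. Apply Pinsker's inequality. □

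## 3 The Capacity Problem

**Definition 1 (Capacity).** *The capacity of information privacy is*
$$C_n(\epsilon,b)=\sup\{I(X^o;Y^o):\ \mathcal L_b(\mathcal M)\le\epsilon\}.$$

The baseline of Section 1 shows that $C_n(\epsilon,b)\ge\theta H_o$ for every $b$.

### 3.1 Comment on the Privacy Concept

Besides mutual information privacy, [1] considers inferential privacy, information privacy defined through $I_\infty$, and relative entropy privacy. The first two imply the third [1, Proposition 2], which requires $D((X_i\mid Y=y)\,\|\,X_i)\le\epsilon$ for all $i$ and all possible outputs $y$. The following observation explains our choice in Definition 1. In regime (R1), these three concepts allow only a bounded number of bits to be released.

**Proposition 1.** *Let $d\ge2$, and let $\mathcal M$ satisfy $\epsilon$-relative entropy privacy with respect to $\Delta_b$. For every input law,*
$$I(X;Y)\le\max\{2\epsilon+3,\ 2+\log(N/d)\}.$$

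*Proof.* Let $Q$ be the output law for a uniform input. It suffices to bound $\log f$, where $f=\Pr[\mathcal M(x)=y]/Q(y)$ for an arbitrary $x$ and a possible output $y$.

Suppose that $f\ge4N/d$, and put $\pi=2/f\le d/(2N)$. Let $X=x$ with probability $\pi$, and otherwise let $X$ be uniform on $\{x':x_1'\ne x_1\}$. Then
$$H(X)\ge(1-\pi)(N-1)\ge N-1-d/2\ge b.$$
Given $X_1\ne x_1$, the output $y$ has probability at most $2Q(y)$. Hence $\Pr[X_1=x_1\mid Y=y]\ge\pi f/(\pi f+2)=1/2$. Data processing gives $\epsilon\ge\frac12\log(1/\pi)-1$, that is, $\log f\le2\epsilon+3$. □

### 3.2 Profiles

The capacity will be expressed through a function of one variable. Informally, $G(t)$ is the probability that a mechanism withholds at most $td$ of the $N$ bits.

**Definition 2 (Admissible Profile).** *A profile is a continuous, concave, nondecreasing function $G:[0,\infty)\to[0,1]$. It is $\epsilon$-admissible if*
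$$J\big(p,(G(t_1),\dots,G(t_q))\big)\le\epsilon\tag{4}$$
*for all laws $p$ on $[q]$ and all $t_1,\dots,t_q\ge0$ with $\sum_ap_at_a\le1$. With $G$ ranging over the $\epsilon$-admissible profiles, set*
$$c_q(\epsilon,\beta,r)=\sup_G\int_0^rG\Big(\frac{1-u}{1-\beta}\Big)\mathrm du,\qquad\kappa_q(\epsilon)=\inf_G\int_0^\infty(1-G(t))\,\mathrm dt.\tag{5}$$

By Lemma 1, both problems in (5) are convex programs.

**Lemma 4.** *Every $\epsilon$-admissible profile has $G(1)\le\theta$. Every profile with $G(1)\log(eq/G(1))\le\epsilon$ is $\epsilon$-admissible. The quantities $c_q$ and $\kappa_q$ are finite and continuous in $\epsilon$.*

*Proof.* For the first claim, take $p$ uniform and all $t_a=1$. For the second, Jensen's inequality gives $\bar\rho\le G(1)$ in (4), and the last expression in (2) increases on $[0,1]$.

In particular, $\min\{1,\lambda t\}$ is admissible for small $\lambda>0$, so $\kappa_q$ is finite. Since $J$ is convex in $\rho$, mixing profiles shows that $c_q$ is concave and $\kappa_q$ is convex in $\epsilon$. Both are therefore continuous on $(0,\log q)$. □

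### 3.3 Some Related Works

The closest work on Assumption 1 is [2]. It studies $\mathcal L_b$ and its tradeoff with distortion, gives alternating algorithms, and obtains exact results for parity queries. It does not consider the capacity in Definition 1.

For a known prior, much can be disclosed while single records stay hidden. This is studied as symbol secrecy in [9] and as perfect sample privacy in [10]. The idea of publishing a linear syndrome and encrypting only the remainder appears in [9]. Our guarantee has to hold for all of $\Delta_b$ at once.

Entropic security [7,8] protects all priors of high *min-entropy*. If the min-entropy is $d$ bits below the maximum, a key of $d+2\log(1/\epsilon)+O(1)$ bits suffices for prediction advantage $\epsilon$ [8]. We use the same tool, universal hashing. A bound on Shannon entropy gives no useful bound on min-entropy, however, and in Corollary 2 the cost of privacy multiplies $d$ instead of being added to it.

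Our converse builds the adversary from random coding with threshold decoding [12], viewed through the information spectrum [13].

## 4 Privacy-Utility Tradeoff

We first turn an admissible profile into a mechanism. We then extract an admissible profile from any sequence of private mechanisms.

### 4.1 The Mechanism

Fix a profile $G$ and a number $s\ge0$. Put $d'=d+s+1$ and $w=\lceil N\rceil$, and identify $\mathcal Z$ with a subset of $\mathbb F_2^w$. On input $x$, the mechanism $\mathcal M_{G,s}$ proceeds as follows.

1. Draw $K\in[0,\infty]$ with $\Pr[K\le k]=G(k/d')$ for $0\le k<\infty$. Put $m=\lfloor(N-K)_+\rfloor$.
2. Draw a key $Z\in\mathbb F_2^w$ whose first $m$ bits are zero and whose other bits are independent and uniform.
3. Independently draw a uniform invertible $w\times w$ matrix $g$ over $\mathbb F_2$. Output $Y=(g,\,gx+Z)$.

The output contains an $m$-bit hash of $x$ followed by noise. The length $m$ is not published.

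**Theorem 1.** *If $G$ is $\epsilon$-admissible, then for all $n$ and $b$,*
$$\mathcal L_b(\mathcal M_{G,s})\le\epsilon+q2^{1-s},\tag{6}$$
$$I(X^o;Y^o)\ge N\int_0^rG\Big(\frac{(1-u)N}{d'}\Big)\mathrm du-\sigma_n-\log(N+1)-2.\tag{7}$$
*The input is determined by $(Y,Z)$. If $\ell=2+d'\int_0^\infty(1-G(t))\,\mathrm dt$ is finite, then*
$$H(Z)\le\ell+\log(e(\ell+1)).\tag{8}$$

*Proof.* Let $g_m(x)$ be the first $m$ bits of $gx$. For $x\ne x'$, the vector $g(x-x')$ is uniform among the nonzero vectors. Thus, for each fixed $m$, the map $g_m$ satisfies the hypothesis of Lemma 2.

Let $X\in\Delta_b$ have law $\mu$, let $A=X_i$ have law $p$, and set
$$T=s+(N+\log\mu(X))_+.$$
The variable $N+\log\mu(X)$ has mean at most $d$. Writing $z_x=2^N\mu(x)$, its negative part has mean $2^{-N}\sum_{x:z_x<1}z_x\log(1/z_x)\le1$. Hence $\mathbb ET\le d'$.

Define $O=A$ if $K\le T$, and $O=*$ otherwise. This is an erasure channel with
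$$\rho_a=\mathbb E[G(T/d')\mid A=a]\le G(t_a),\qquad t_a=\mathbb E[T\mid A=a]/d',$$
by concavity of $G$. Since $\sum_ap_at_a\le1$, admissibility and Lemma 1 give $I(A;O)\le\epsilon$.

It remains to bound $I(A;Y\mid O)$. Let $U$ be the uniform law on pairs consisting of an invertible matrix and a vector. Put $\pi_{a,k}=\Pr[A=a,T<k]$. When $\pi_{a,k}>0$, let $Q_{a,k}$ be the law of $Y$ given $K=k$, $A=a$ and $T<k$. Under this conditioning,
$$D(Q_{a,k}\|U)=m-H(g_m(X)\mid g).$$
This is zero if $m=0$. If $m\ge1$, then $k\le N-m$, so $T<k$ implies $\mu(X)\le2^{-m-s}$. The conditional law of $X$ then has atoms at most $2^{-m-s}/\pi_{a,k}$, and Lemma 2 yields
$$D(Q_{a,k}\|U)\le\log(1+2^{-s}/\pi_{a,k})\le2^{1-s}/\pi_{a,k}.$$
Consequently,
$$I(A;Y\mid O)=_a\Pr[O=*]\,I(A;Y\mid O=*)\le_b\mathbb E\sum_a\pi_{a,K}D(Q_{a,K}\|U)\le q2^{1-s}.$$
Here $=_a$ holds because $O\ne*$ determines $A$. In $\le_b$ we bound mutual information by the average relative entropy to $U$, and then use convexity of relative entropy. Now (6) follows from $I(A;Y)\le I(A;O)+I(A;Y\mid O)$.

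For utility, $m$ is independent of $X^o$, so
$$I(X^o;Y^o)\ge I(X^o;Y^o\mid m)-H(m)\ge H(g_m(X^o)\mid g,m)-\log(N+1).$$
By Lemma 2, the conditional entropy is at least $\mathbb E\min\{(N-K)_+,H_o\}-\sigma_n-2$. This expectation equals $\int_0^{H_o}\Pr[K\le N-v]\,\mathrm dv$, which gives (7).

The input is recovered by subtracting $Z$ and applying $g^{-1}$. Finally, $w-m\le K+2$, so $H(Z\mid m)=\mathbb E[w-m]\le\ell$. A nonnegative integer variable of mean at most $\ell$ has entropy at most $\log(e(\ell+1))$. Applying this to $w-m$ proves (8). □

### 4.2 The Adversary

For a mechanism $\mathcal M_n$ on $n$ records, define
$$\imath(x;y)=\log\frac{\Pr[\mathcal M_n(x)=y]}{\Pr[Y^o=y]},\qquad G_n(t)=\Pr[\imath(X^o;Y^o)\ge N-td].$$
Since $F_o$ has full support, the denominator is positive for every possible output. We have
$$\imath(x;y)\le\log\frac1{F_o(x)},\qquad\sum_xF_o(x)2^{\imath(x;y)}=1.\tag{9}$$

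**Theorem 2.** *In regime (R1) or (R2), suppose that $\mathcal L_b(\mathcal M_n)\le\epsilon$ along a sequence $n\to\infty$. There are a subsequence and an $\epsilon$-admissible profile $G$ such that, along the subsequence, $\lim G_n(t)\le G(t)$ for all $t\in[0,\Lambda)$.*

*Proof.* By Helly's selection theorem, we may assume that $G_n$ converges pointwise on $[0,\Lambda)$ to a function $G_*$. For $t>0$, let
$$G(t)=\sup\{\mathbb EG_*(T):\ T\text{ takes finitely many values in }[0,\Lambda),\ \mathbb ET\le t\},$$
and let $G(0)=G(0+)$. This is a profile, and $G\ge G_*$ on $[0,\Lambda)$.

By continuity, it is enough to check (4) when all $t_a>0$ and $\sum_ap_at_a<1$. By the definition of $G$, it then suffices to prove the following. If $(A,T)$ takes finitely many values in $[q]\times[0,\Lambda)$, with $A\sim p$ and $\mathbb ET<1$, then
$$J(p,\rho)\le\epsilon,\qquad\text{where }\rho_a=\mathbb E[G_*(T)\mid A=a].\tag{10}$$

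*The knowledge.* Choose $\gamma>0$ with $\mathbb ET+\gamma<1$ and $\max T+\gamma<\Lambda$. Lemma 3 gives an individual $i=i_n$ such that, for every $a$ and every value $t$ of $T$,
$$\Pr[\imath(X^o;Y^o)\ge N-td\mid X_i^o=a]\to G_*(t).\tag{11}$$
Let $F_a$ be $F_o$ conditioned on $x_i=a$. Then $F_a\le F_o/P_{\min}$.

Call a value $(a,t)$ of $(A,T)$ *active* if $G_*(t)>0$. For each active pair, independently draw a list of
$$M_t=\lceil2^{N-(t+\gamma)d}\rceil$$
independent words from $F_a$, and let $\mu_{a,t}$ be its empirical law. Since $t+\gamma<\Lambda$, we have $M_t\to\infty$. For an inactive pair, let $\mu_{a,t}$ be uniform on $\{x:x_i=a\}$.

The adversary's dataset $X$ is obtained by drawing $(A,T)$ and then sampling from $\mu_{A,T}$. For an active pair, this means selecting a uniform position in its list. In every case $X_i=A$.

*Its entropy.* For an inactive pair, $H(\mu_{a,t})=N-\log q\ge N-(t+\gamma)d$ for large $n$.

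For an active pair, the first relation in (9) shows that $\log(1/F_o(X^o))\ge N-td$ with probability bounded away from zero. Markov's inequality and (1) give $N-td\le H_o+o(d)$. Hence $\log M_t\le H_o$ for large $n$. Also, for $c\sim F_a$,
$$\mathbb E\,\big|\log(1/F_a(c))-H_o\big|\le\sigma_n/P_{\min}+\log(1/P_{\min})=o(d).$$
By Lemma 2, the nonnegative variable $\log M_t-H(\mu_{a,t})$ has mean $o(d)$. Therefore
$$\big(\log M_t-H(\mu_{a,t})\big)/d\to0\quad\text{in probability over the lists.}\tag{12}$$

*Its inference.* Say that a word $c$ in the list of $(a,t)$ *matches* $y$ if $\imath(c;y)\ge N-td$. For every fixed $y$, the second relation in (9) and Markov's inequality show that a word drawn from $F_a$ matches with probability at most $2^{-(N-td)}/P_{\min}$.

Given $(A,T)$ and the selected position, if there is one, the words in all other positions are independent of $Y$. Averaged over the lists, the probability that any of them matches is therefore $O(2^{-\gamma d})$. Thus this probability, viewed as a function of the lists, tends to zero in probability.

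Given an active pair $(a,t)$ and the lists, the probability that the selected word matches is an average over the $M_t$ words of the list. The terms are i.i.d., lie in $[0,1]$, and have mean tending to $G_*(t)$ by (11). The average therefore tends to $G_*(t)$ in probability.

There are finitely many pairs. We can thus fix lists for each $n$ so that these convergences and (12) all hold. For this choice and large $n$,
$$H(X)\ge H(X\mid A,T)\ge N-(\mathbb ET+\gamma)d-o(d)\ge b,$$
so $X\in\Delta_b$.

Define $\hat A(y)=a$ if exactly one position matches $y$ and it belongs to a list with first index $a$. Otherwise put $\hat A(y)=*$. The law of $(A,\hat A(Y))$ converges to the input-output law of the erasure channel in (10). Hence
$$\epsilon\ge I(X_i;Y)\ge I(A;\hat A(Y))\to J(p,\rho),$$
which proves (10). □

### 4.3 The Coding Theorem

**Theorem 3.** *In regime (R1),*
$$\lim_{n\to\infty}\frac{C_n(\epsilon,b)}N=c_q(\epsilon,\beta,r).$$
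*In regime (R2),*
$$\lim_{n\to\infty}\frac{N-C_n(\epsilon,b)}d=\kappa_q(\epsilon).$$

*Proof.* For achievability, take $0<\epsilon'<\epsilon$, an $\epsilon'$-admissible profile $G$, and a constant $s$ with $q2^{1-s}\le\epsilon-\epsilon'$. By (6), $\mathcal L_b(\mathcal M_{G,s})\le\epsilon$. Also $d'/d\to1$. In (R1), inequality (7) gives
$$\liminf C_n/N\ge\int_0^rG((1-u)/\delta)\,\mathrm du.$$
In (R2), whenever the integral below is finite, (8) gives
$$N-C_n\le H(X^o\mid Y^o)\le H(Z)\le d\int_0^\infty(1-G(t))\,\mathrm dt+o(d).\tag{13}$$
Optimize over $G$, and let $\epsilon'\uparrow\epsilon$ using Lemma 4.

For the converse, consider any sequence of mechanisms with leakage at most $\epsilon$. Each of its subsequences has a further subsequence and a profile $G$ as in Theorem 2. Write $\imath=\imath(X^o;Y^o)$. In (R1), the first relation in (9) gives
$$I(X^o;Y^o)=\mathbb E\imath\le\mathbb E\min\{\imath_+,H_o\}+\sigma_n=N\int_0^rG_n\Big(\frac{1-u}\delta\Big)\mathrm du+o(N).$$
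By bounded convergence, this is at most $(c_q(\epsilon,\beta,r)+o(1))N$. In (R2), we have $\imath\le N$, so
$$\frac{N-I(X^o;Y^o)}d=\int_0^\infty(1-G_n(t))\,\mathrm dt.$$
By Fatou's lemma, the lower limit is at least $\kappa_q(\epsilon)$. □

### 4.4 Discussion

Mechanisms in [1], unlike Shannon's ciphers, need not be reversible. The mechanism of Section 4.1 is reversible nevertheless, so the theorem also has a cryptographic form.

By a *cipher* we mean a mechanism that uses a secret key $Z$, independent of the input, such that $(Y,Z)$ determines the input. The key need not be uniform, and encryption may use further randomness.

**Corollary 2.** *Let $d\to\infty$ and $d=o(n)$. The infimum of $H(Z)$ over ciphers on $[q]^n$ with $\mathcal L_{N-d}\le\epsilon$ is $(\kappa_q(\epsilon)+o(1))d$.*

*Proof.* For a uniform input, every such cipher satisfies $H(Z)\ge H(X^o\mid Y^o)\ge N-C_n$. Theorem 3 gives the lower bound. The upper bound follows by optimizing (13) as in its proof. □

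The proof of (6) uses only that $X_i$ is a function of $X$ with at most $q$ values. The mechanism therefore protects every such function to the same level. To first order, protecting all these functions costs no more than protecting the $n$ records.

## 5 Evaluation of the Capacity

### 5.1 The Parameter $b$

The baseline has rate $r\theta$. The next theorem says exactly when it can be improved.

**Theorem 4.** *Let $q\ge2$, $0<\epsilon<\log q$, $0<r\le1$ and $0\le\beta<1$. Then $c_q(\epsilon,\beta,r)=r\theta$ if $\beta\le r/2$, and $c_q(\epsilon,\beta,r)>r\theta$ if $\beta>r/2$.*

*Proof.* The constant profile $\theta$ is admissible by Lemma 1. If $\beta\le r/2$, every admissible profile satisfies
$$\int_0^rG\Big(\frac{1-u}\delta\Big)\mathrm du\le_a rG\Big(\frac{1-r/2}{1-\beta}\Big)\le rG(1)\le_b r\theta,$$
where $\le_a$ is Jensen's inequality and $\le_b$ is Lemma 4.

Now let $\beta>r/2$, so that $\Lambda=1/\delta>1$. Put $\Gamma=3\Lambda^2/(\theta(1-\theta))$ and
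$$\theta'=\theta-\Gamma\lambda^2,\qquad G(t)=\theta'+\lambda(\min\{t,\Lambda\}-1).$$
For small $\lambda>0$, this is a profile and $\theta'\ge\theta/2$.

To check (4), we may cap each $t_a$ at $\Lambda$ and then increase the $t_a$ within $[0,\Lambda]$ until $\sum_ap_at_a=1$. Neither step decreases $J$. With $\rho_a=G(t_a)$, we then have $\bar\rho=\theta'$ and $|\rho_a-\theta'|\le\lambda\Lambda$. Bounding relative entropy by the $\chi^2$-divergence gives
$$I(A;B)\le\frac{\lambda^2\Lambda^2\log e}{\theta'(1-\theta')}\le\Gamma\lambda^2.$$
By (2), $J\le\Gamma\lambda^2+\theta'\log q\le\epsilon$, so $G$ is admissible. Its value in (5) is
$$r\theta-r\Gamma\lambda^2+\lambda r(\beta-r/2)/\delta,$$
which exceeds $r\theta$ for small $\lambda$. □

### 5.2 The Parameter $q$

For large records, admissibility reduces to the single constraint $G(1)\le\theta$. The resulting optimization is of the kind that arises in General Lotto games [14,15], and we solve it by the supporting-line argument familiar from those games. Define
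$$c_\infty(\theta,\beta,r)=\int_0^r\min\{1,\ \theta+\lambda^*(\beta-u)\}\,\mathrm du,$$
where $\lambda^*=0$ if $\beta\le r/2$, and otherwise
$$\lambda^*=\min\Big\{\frac\theta{1-\beta},\ \frac{1-\theta}{(r-\beta)_+}\Big\}.$$
Division by zero is read as $+\infty$.

**Theorem 5.** *In the parameter range of Theorem 4, let $\theta_-\in(0,\theta)$ solve $\theta_-\log(eq/\theta_-)=\epsilon$. Then*
$$\frac{\log q}{\log(eq/\theta_-)}\,c_\infty(\theta,\beta,r)\le c_q(\epsilon,\beta,r)\le c_\infty(\theta,\beta,r).\tag{14}$$
*The factor on the left tends to 1 when $q\to\infty$ with $\epsilon$ bounded away from zero.*

*Proof.* We first maximize the first integral in (5) over all profiles with $G(1)\le\theta$. Since $G$ is nonnegative and nondecreasing, a supporting line at $t=1$ has slope in $[0,\theta]$. Write this slope as $\lambda\delta$. Then $G(t)\le\min\{1,\theta+\lambda\delta(t-1)\}$, and the right side is itself a profile with value $\theta$ at 1. It remains to maximize
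$$f(\lambda)=\int_0^r\min\{1,\theta+\lambda(\beta-u)\}\,\mathrm du,\qquad0\le\lambda\le\theta/\delta.$$
For $\lambda>0$,
$$f'(\lambda)=(r-u_0)\Big(\beta-\frac{r+u_0}2\Big),\qquad u_0=\min\Big\{r,\Big(\beta-\frac{1-\theta}\lambda\Big)_+\Big\}.$$
This derivative is nonpositive if $\beta\le r/2$ and nonnegative if $\beta\ge r$. If $r/2<\beta<r$, it is nonnegative exactly when $\lambda\le(1-\theta)/(r-\beta)$. The maximum is therefore $f(\lambda^*)=c_\infty$.

Lemma 4 now gives the upper bound. It also shows that the maximizing profile becomes admissible after multiplication by $\theta_-/\theta=\log q/\log(eq/\theta_-)$, which gives the lower bound. If $\epsilon$ is bounded away from zero, then $\theta_-\ge(\log q)^{-2}$ for large $q$. This proves the last claim. □

For a uniform source, the formula reads
$$c_\infty(\theta,1-\delta,1)=\begin{cases}\theta,&\delta\ge1/2,\\ \theta/(2\delta),&\theta\le\delta\le1/2,\\ 1-\delta/(2\theta),&\delta\le\theta\le1/2,\\ 1-2\delta(1-\theta),&\delta\le1/2\le\theta.\end{cases}$$
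For example, suppose that a tenth of a record may leak and that $b=0.95N$. Letting first $n$ and then $q$ grow, the capacity tends to three quarters of the dataset. Without Assumption 1 it is one tenth.

### 5.3 The Parameter $\epsilon$

**Theorem 6.** *For fixed $q\ge2$, as $\epsilon\to0$,*
$$\kappa_q(\epsilon)=\frac{L+o(1)}{2\epsilon},\qquad L=\log\frac{(q-1)\log(1/\epsilon)}\epsilon.$$

*Proof.* For $0<v\le1$, put $\xi(v)=\log e-h(v)/v$. The function $v\xi(v)$ is convex, $\xi$ is increasing, and
$$\log v\le\xi(v)\le\log(ev),\qquad\int_0^1v\xi(v)\,\mathrm dv=0.\tag{15}$$
For an erasure channel, write $z_a=p_a\rho_a$. Expanding $H(O)-H(O\mid A)$ gives
$$J(p,\rho)=\sum_a\big[z_a\log(1/z_a)-p_ah(\rho_a)\big]-(1-\bar\rho)\log(1-\bar\rho).$$
The quantity $-(1-\bar\rho)\log(1-\bar\rho)$ lies between $\bar\rho(1-\bar\rho)\log e$ and $\bar\rho\log e$. Therefore
$$\Sigma-\bar\rho^2\log e\le J(p,\rho)\le\Sigma,\qquad\Sigma=\sum_{a:z_a>0}z_a\big[\log(1/z_a)+\xi(\rho_a)\big].\tag{16}$$
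Fix $\eta\in(0,1)$. Below, $\epsilon$ is sufficiently small in terms of $q$ and $\eta$.

*Lower bound.* Let $G$ be admissible. For $v\in[1/L,1]$, put
$$z=\frac\epsilon{L+\xi(v)-\eta},\qquad t=\frac vz.$$
By (15), $z=(1+o(1))\epsilon/\log(1/\epsilon)$ uniformly in $v$. Thus $t>1$ and $\log((q-1)/z)=L+o(1)$.

Take $p_a=1/((q-1)t)$ and $t_a=t$ for $a<q$, and take $p_q=1-1/t$ and $t_q=0$. If $G(t)\ge v$, then (4), Lemma 1 and (16) give
$$\epsilon\ge J(p,(v,\dots,v,0))\ge z\Big[\log\frac{q-1}z+\xi(v)-z\log e\Big]=z\,[L+\xi(v)+o(1)]>\epsilon.$$
This contradiction shows that $G<v$ on $[0,v/z]$. Integrating over the levels $v$ and using (15),
$$\int_0^\infty(1-G(t))\,\mathrm dt\ge\frac1\epsilon\int_{1/L}^1v\,(L+\xi(v)-\eta)\,\mathrm dv=\frac{L-\eta+o(1)}{2\epsilon}.$$

*Upper bound.* For $0\le v\le1$, put
$$\xi_\eta(v)=\xi(\max\{v,\eta\}),\qquad\tau(v)=v\,(L+\eta+\xi_\eta(v))/\epsilon.$$
The function $v\xi_\eta(v)$ is the maximum of two convex functions. Hence $\tau$ is convex. It is also continuous and strictly increasing, with $\tau(0)=0$. Let $G$ be its inverse on $[0,\tau(1)]$, extended by the value 1. Then $G$ is a profile.

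To verify (4), let $\sum_ap_at_a\le1$ and $\rho_a=G(t_a)$. Since $\tau(\rho_a)\le t_a$,
$$\sum_az_a\,(L+\eta+\xi_\eta(\rho_a))\le\epsilon.\tag{17}$$
Relabel the symbols so that $p_q\ge1/q$, and put $z=\sum_{a<q}z_a$. By (15), the term of $\Sigma$ with $a=q$ is at most $z_q\log(eq)$. Also $\sum_{a<q}z_a\log(1/z_a)\le z\log((q-1)/z)$. Omitting terms with $z_a=0$, we obtain
$$J(p,\rho)\le z_q\log(eq)+\sum_{a<q}z_a\Big[\log\frac{q-1}z+\xi(\rho_a)\Big].\tag{18}$$
Let $z_*=(q-1)2^{-L-\eta}=2^{-\eta}\epsilon/\log(1/\epsilon)$.

If $z\ge z_*$, each term in (18) is at most the corresponding term in (17), so $J\le\epsilon$.

If $z<z_*$, use $z_q=O(\epsilon/L)$, which follows from (17), together with $\xi\le\log e$. Then
$$J(p,\rho)\le O(\epsilon/L)+z_*\log\frac{e(q-1)}{z_*}=(2^{-\eta}+o(1))\epsilon\le\epsilon.$$

Thus $G$ is admissible, and (15) gives
$$\kappa_q(\epsilon)\le\int_0^1\tau(v)\,\mathrm dv=\frac1{2\epsilon}\Big(L+\eta+2\int_0^\eta v\,(\xi(\eta)-\xi(v))\,\mathrm dv\Big).$$
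The last integral is $O(\eta^2)$ by (15). Since $\eta$ is arbitrary, the two bounds prove the theorem. □

## 6 Distortion

The other formal utility measure in [1] is expected distortion. A hash can carry many bits without resembling its input, so this measure needs separate treatment. We solve the minimal-distortion problem of [2] asymptotically for the publishing query $f(x)=x$.

Let $\phi$ be a metric on $[q]$ with values in $[0,1]$. Set
$$\phi_n(x,y)=\frac1n\sum_j\phi(x_j,y_j),\qquad\Phi_0=\min_a\mathbb E\phi(X_1^o,a).$$
Let $\Phi_n(\epsilon,b)$ be the infimum of $\mathbb E\phi_n(X^o,Y^o)$ over mechanisms with outputs in $\mathcal Z$ and $\mathcal L_b\le\epsilon$. The attack in the next proof is a correlation test of the kind used in tracing [17].

**Theorem 7.** *If $H_o-b\to\infty$, then $\Phi_n(\epsilon,b)\to(1-\theta)\Phi_0$.*

*Proof.* Output $x$ with probability $\theta$, and otherwise output the best constant dataset. The distortion is $(1-\theta)\Phi_0$, and by convexity the leakage is at most $\theta\log q=\epsilon$.

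Conversely, take mechanisms with leakage at most $\epsilon$, and fix $0<\eta<\Phi_0/2$. Let $E$ be the event $\phi_n(X^o,Y^o)\le\Phi_0-2\eta$. Pass to any subsequence on which $\Pr[E]$ has a limit $\alpha$. It suffices to show that $\alpha\le\theta$, since the lower limit of the distortion is then at least $(1-\theta)(\Phi_0-2\eta)$.

By Lemma 3, choose $i=i_n$ with $\Pr[E\mid X_i^o=a]\to\alpha$ for every $a$. Fix an integer $k$. Draw a uniform $k$-element subset $S$ of $[n]\setminus\{i\}$, and draw $v_1,\dots,v_q$ independently from $P^S$. Given these choices, let $A$ be uniform on $[q]$, and draw $X$ from $F_o$ conditioned on $x_i=A$ and $x_S=v_A$. For every choice of $(S,v)$ and all large $n$,
$$H(X)=\log q+(n-k-1)H(P)\ge H_o-kH(P)\ge b.$$

Say that a symbol $a$ *matches* $y$ if
$$\frac1k\sum_{j\in S}\phi(v_{a,j},y_j)\le\Phi_0-\eta.$$
Let $\hat A$ be the matching symbol if there is exactly one, and $*$ otherwise. For each $(S,v)$, privacy gives $I(A;\hat A)\le\epsilon$. By convexity, this also holds for the channel from $A$ to $\hat A$ averaged over $(S,v)$.

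In the averaged experiment, condition on $A=a$. For $a'\ne a$, the vector $v_{a'}$ is independent of $Y$ given $S$. Given $S$ and $Y$, each term in its test has mean at least $\Phi_0$. By Hoeffding's inequality [16], $a'$ matches with probability at most $e^{-2k\eta^2}$.

Moreover, $(X,Y)$ is independent of $S$ and has the law of $(X^o,Y^o)$ given $X_i^o=a$. On the event corresponding to $E$, the mean distortion outside position $i$ is at most $\Phi_0-3\eta/2$ for large $n$. On that event, Hoeffding's inequality for sampling without replacement [16] shows that $a$ fails to match with probability at most $e^{-k\eta^2/2}$. Therefore
$$\Pr[\hat A=a\mid A=a]\ge\alpha-o(1)-qe^{-k\eta^2/2},\qquad\Pr[\hat A\notin\{a,*\}\mid A=a]\le qe^{-2k\eta^2}.$$

Let first $n$ and then $k$ tend to infinity, along subsequences on which the averaged channels converge. The limit is an erasure channel with all $\rho_a\ge\alpha$, and its mutual information under a uniform input is at most $\epsilon$. Lemma 1 gives $\alpha\log q\le\epsilon$, as required. □

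The two utility measures of [1] thus behave very differently. In regime (R2), Assumption 1 raises the fraction of the bits that can be released from $\theta$ to $1-o(1)$. In the same regime, the limiting distortion is the same as with no assumption.

## 7 Other Related Works

Pufferfish privacy [18] and coupled-worlds privacy [19] also obtain utility by restricting the adversary's prior. They are frameworks for general classes of priors, whereas our results use the particular form of $\Delta_b$. Li and El Gamal [20] study short-key ciphers through maximal correlation and derive security for messages of high Rényi entropy of order two. Like min-entropy, this entropy cannot be usefully bounded below by Shannon entropy. Saeidian et al. [21] use pointwise maximal leakage to protect high-entropy features of the data, with leakage evaluated under the true distribution.

## 8 Conclusion

For labelled i.i.d. records and mutual information privacy, we have determined the capacity allowed by Assumption 1 in regimes (R1) and (R2). A hash of secret random length is asymptotically optimal, and an adversary built from random codes shows that no mechanism does better. In (R1), the assumption increases the rate exactly when the adversary's guaranteed uncertainty exceeds half of the source entropy. Under the hypothesis of Theorem 7, the additional information does not make a published dataset more accurate.

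We have not found a closed form for the programs (5) at general $q$ and $\epsilon$. The capacity for bounded $d$, for dependent true records, and for mechanisms that see only an unlabelled histogram is also not determined here.

## References

1. G. Wu, X. Xia, and Y. He. Information theory of data privacy. arXiv:1703.07474. Also circulated as *Achieving Dalenius' goal of data privacy with practical assumptions*.
2. G. Wu, X. Zhang, Y. Qi, H. Wang, J. Wang, and Y. He. Maximal per-record leakage and leakage-distortion tradeoffs under entropy-constrained adversaries. arXiv:2602.00689, 2026.
3. C. E. Shannon. Communication theory of secrecy systems. *Bell System Technical Journal*, 28(4):656–715, 1949.
4. C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, pages 265–284, 2006.
5. D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, pages 193–204, 2011.
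6. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.
7. A. Russell and H. Wang. How to fool an unbounded adversary with a short key. In *EUROCRYPT*, 2002.
8. Y. Dodis and A. Smith. Entropic security and the encryption of high entropy messages. In *TCC*, 2005.
9. F. P. Calmon, M. Médard, M. Varia, K. R. Duffy, M. M. Christiansen, and L. M. Zeger. Hiding symbols and functions: New metrics and constructions for information-theoretic security. arXiv:1503.08513, 2015.
10. B. Rassouli, F. E. Rosas, and D. Gündüz. Data disclosure under perfect sample privacy. arXiv:1904.01711, 2019.
11. C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer. Generalized privacy amplification. *IEEE Trans. Information Theory*, 41(6):1915–1923, 1995.
12. C. E. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1(1):6–25, 1957.
13. S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Information Theory*, 40(4):1147–1157, 1994.
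14. R. M. Bell and T. M. Cover. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5(2):161–166, 1980.
15. S. Hart. Allocation games with caps: From Captain Lotto to all-pay auctions. *International Journal of Game Theory*, 45:37–61, 2016.
16. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
17. C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, pages 650–669, 2015.
18. D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Systems*, 39(1):3, 2014.
19. R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS*, pages 439–448, 2013.
20. C. T. Li and A. El Gamal. Maximal correlation secrecy. arXiv:1412.5374, 2014.
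21. S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund. Rethinking disclosure prevention with pointwise maximal leakage. arXiv:2303.07782, 2023.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n,\ q,\ N$ | number of records, alphabet size, and $n\log q$ |
| $b,\ d$ | lower bound on the adversary's entropy, and $N-b$ |
| $\beta,\ \delta$ | $b/N$ and $d/N$ in regime (R1) |
| $\Lambda$ | $\lim N/d$ |
| $\epsilon,\ \theta$ | permitted leakage per record, and $\epsilon/\log q$ |
| $F_o,\ H_o,\ r$ | true law $P^n$, its entropy, and $H_o/N$ |
| $X^o,\ Y^o$ | true dataset and the corresponding output |
| $\mathcal L_b$ | largest $I(X_i;Y)$ over $i$ and $X\in\Delta_b$ |
| $J(p,\rho)$ | mutual information of an erasure channel |
| $C_n$ | capacity |
| $c_q,\ \kappa_q$ | values of the programs (5) |
| $\Phi_n,\ \Phi_0$ | optimal distortion, and distortion of the best constant output |
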